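\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theo}{\textsc{Theorem}}[section]
\newtheorem{prop}{\textsc{Proposition}}[section]
\newtheorem{lemma}{\textsc{Lemma}}[section]
\newenvironment{pf}[1]{\medskip\noindent\textbf{Proof of #1:}}{\hfill$\square$\medskip}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\G}{\mathbb G}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Order statistics of independent Gaussian processes: a generic chaining approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $n$ independent copies of a sample continuous centered Gaussian process with unit variance on a compact metric space $T$, and let $M_n^r(t)$ be the $r$-th largest of their values at $t$. For every $n$ and $r$, we determine up to universal constants the expected uniform distance between $M_n^r$ and the corresponding normal quantile. It is given by a fixed point equation for Talagrand's functional of an explicit concave transform of the canonical metric $d$. No entropy or stationarity assumption is made, and the case $n=1$ is the majorizing measure theorem. We then prove that sample quantiles of a fixed order satisfy the central limit theorem in $\CC(T)$ if and only if $\sqrt d$ satisfies Talagrand's continuity condition. The same criterion holds for intermediate order statistics of triangular arrays whose rescaled metrics converge and are dominated by a multiple of their continuous limit. The expected uniform error of the median is always $o(n^{-1/3})$, and this exponent is optimal. Both theorems extend to the order statistics of Brown--Resnick point processes, for which we also determine the size of the infimum over $T$.
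\end{abstract}

\noindent{\bf Key words:} order statistics; Gaussian process; Brown--Resnick process; superextremal process; generic chaining; functional central limit theorem.\\
{\bf AMS Subject classification. Primary:} 60G70 \ {\bf Secondary:} 60G15, 60F17

\section{Introduction}

The order statistics of independent and identically distributed (i.i.d.) real random variables are well understood since the work of Smirnov \cite{S49}. In a standard Gaussian sample of size $n$, the $r$-th largest value, $r\leq (n+1)/2$, fluctuates at the scale $(r\log(en/r))^{-1/2}$, and it is asymptotically normal when $r\to\infty$. If the sample consists of random functions, each order statistic is itself a random function. How large are its fluctuations in the uniform norm? When do they converge in the space of continuous functions?

For maxima, the functional theory starts with Brown and Resnick \cite{BR77}. It was developed for general Gaussian processes by Kabluchko, Schlather and de Haan \cite{KSH09} and Kabluchko \cite{K11}, following H\"usler and Reiss \cite{HR89}. Dombry and Eyi-Minko \cite{DE11} showed that, under an entropy condition, the whole point process of rescaled paths converges, and hence so do all order statistics of fixed rank. For central ranks, Swanson \cite{S07} proved a central limit theorem for the median of Brownian motions. Sufficient conditions for other processes were given by Kuelbs and Zinn \cite{KZ13}, building on \cite{KKZ13}, and by Einmahl and Lin \cite{EL06} for intermediate ranks. These results are asymptotic, and their regularity assumptions are sufficient conditions only.

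This paper answers the first question for all ranks and sample sizes, and gives a necessary and sufficient condition in the second when the rank diverges. Let $T$ be a compact metric space and $Z$ a sample continuous centered Gaussian process on $T$ with unit variance and canonical metric $d(s,t)=\|Z(s)-Z(t)\|_{L^2}$. Let $Z_1,\ldots,Z_n$ be independent copies of $Z$ and let $M_n^r(t)$ be the $r$-th largest of $Z_1(t),\ldots,Z_n(t)$. By symmetry it is enough to consider $1\leq r\leq (n+1)/2$. With $\bar\Phi$ the standard normal tail function, set
\begin{equation}\label{eq:norm}
p=\frac r{n+1},\qquad b=\bar\Phi^{-1}(p),\qquad \beta=1+b,\qquad \rho=\beta d .
\end{equation}
For $x>0$, define the pseudo-metric
\begin{equation}\label{eq:rhox}
\rho_x=\begin{cases}\min(\rho/\sqrt x,\ \sqrt\rho,\ 1)&\text{if } x\leq 1,\\ \min(\rho,\ \sqrt x)&\text{if } x\geq 1,\end{cases}
\end{equation}
and let $x_r=x_r(T,\rho)$ be the unique solution of
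\begin{equation}\label{eq:fixed}
1+\gamma(T,\rho_x)=x\sqrt r,
\end{equation}
where $\gamma$ is Talagrand's $\gamma_2$ functional. Our main result is that
\[
\E\sup_{t\in T}|M_n^r(t)-b|\ \asymp\ x_r/\beta
\]
with universal constants. For $n=1$, this is the majorizing measure theorem \cite{T87}, which we use. As $r$ grows, the relevant metric changes from $\rho$ to $\sqrt\rho$. In particular, for a fixed process $Z$, sample quantiles satisfy the central limit theorem in $\CC(T)$ if and only if $\gamma(T,\sqrt d\wedge\delta)\to0$ as $\delta\to0$.

The proof separates two mechanisms, which correspond to the two parts of $\rho_x$ when $x\leq1$. At distances larger than $x$, the number of paths above the level $b$ behaves like a Gaussian process with metric $\sqrt{r(\rho\wedge1)}$. At distances smaller than $x$, there may be exceptional points where all the paths close to the level $b$ have moved to the same side of it. To find such points, we compare $Z$ with a process indexed by a tree and steer all these paths at once along a branch.

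The closest non-asymptotic results that we know come from high-dimensional probability. Bartl and Mendelson \cite{BM23} bound the error of the empirical distribution functions of the $Z(t)$, uniformly in $t$ and in the level, in terms of the functional $\gamma_1$. They also give a Sudakov type lower bound, and the two match up to logarithmic factors. For random hyperplane tessellations, Dirksen, Mendelson and Stollenwerk \cite{DMS22} give a sufficient sample size that combines a covering number with a squared local Gaussian width divided by the cube of the accuracy, and they show that it is optimal in certain cases. The same cube is present in Equation \eqref{eq:fixed}. What is new here is a single quantity that is both an upper and a lower bound for every index set, with no logarithmic loss and uniformly from the maximum to the median. Splitting an empirical process at a small scale goes back to Gin\'e and Zinn \cite{GZ84}. Trees were used to find exceptional points by Ding, Lee and Peres \cite{DLP12} in their work on cover times.

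Section 2 collects the tools. The two-sided estimate is stated and proved in Section 3. Section 4 contains the central limit theorem and the rates for the median. Section 5 treats the Brown--Resnick order statistics that arise as limits in \cite{DE11}.

\section{Preliminaries on chaining and Gaussian processes}

The letters $c,C$ denote positive universal constants that may change from line to line, and $A\asymp B$ means $cB\leq A\leq CB$. We write $\|\cdot\|$ for the uniform norm on $T$. A set is $\eps$-separated if its points are at mutual distances larger than $\eps$. The closed balls $B(s,\eps)$ centered on a maximal $\eps$-separated set cover the space.

\subsection{Talagrand's functional}

For a finite pseudo-metric space $(T,\varrho)$, let
\[
\gamma(T,\varrho)=\inf\max_{t\in T}\sum_{k\geq0}2^{k/2}\,\mathrm{diam}\,A_k(t).
\]
The infimum is over increasing sequences of partitions $\mathcal A_k$ with $|\mathcal A_0|=1$ and $|\mathcal A_k|\leq 2^{2^k}$, and $A_k(t)$ is the cell of $\mathcal A_k$ containing $t$. For infinite $T$ we take the supremum over finite subsets. The functional is homogeneous in $\varrho$ and non-decreasing in $T$ and $\varrho$. It does not increase when $\varrho$ is pulled back by a map, and $\gamma(T,\varrho+\varrho')\leq C\gamma(T,\varrho)+C\gamma(T,\varrho')$. If the points of $S\subseteq T$ are at mutual distances at least $\eps$, then
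\begin{equation}\label{eq:sud}
\eps\sqrt{\log|S|}\leq C\gamma(T,\varrho).
\end{equation}
We use the following known results.
\begin{enumerate}[(F1)]
\item A centered Gaussian process $Y$ on a finite set with canonical metric $\varrho$ satisfies $\E\max_T Y\asymp\gamma(T,\varrho)$. If $Y$ is sample continuous on a compact metric space, then $\gamma(T,\varrho)<\infty$ and $\gamma(T,\varrho\wedge\delta)\to0$ as $\delta\to0$. See \cite{T87} and \cite[Chapter 12]{LT91}.
\item For every finite $(T,\varrho)$, there is a rooted tree whose leaves are distinct points of $T$, in which each internal vertex $\omega$ has $k(\omega)\geq2$ children and a scale $\delta(\omega)>0$, with three properties. First, $\delta(\omega')\leq\delta(\omega)/4$ if $\omega'$ is an internal child of $\omega$. Second, $\varrho(s,t)\geq\delta(\omega)$ if $\omega$ is the last common ancestor of the leaves $s\neq t$. Third, $\sum\delta(\omega)\sqrt{\log k(\omega)}\geq c\gamma(T,\varrho)$ along every path from the root to a leaf. These are the separated trees of \cite[Chapter 6]{T14}; see also \cite{BDOS20,DLP12}.
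\item If $A\subseteq\{0,1\}^n$ and the $\epsilon_i$ are independent symmetric signs, then
\[
\gamma(A,\ell^2)\leq C\Big(\E\max_{a\in A}\sum_i\epsilon_ia_i+\log|A|\Big).
\]
This follows from the inequality $\gamma_2\leq C(B+\sqrt{B\gamma_1(A,\ell^\infty)})$ of \cite[Chapter 5]{T14}, where $B$ is the above expectation, since $\gamma_1(A,\ell^\infty)\leq C\log|A|$.
\item If the $\xi_i$ are i.i.d. and $\mathcal H$ is a finite class of centered functions bounded by $1$ and containing $0$, then
\[
\E\max_{h\in\mathcal H}\Big|\sum_{i\leq n}h(\xi_i)\Big|\leq C\big(\sqrt n\,\gamma(\mathcal H,L^2)+\log|\mathcal H|\big).
\]
This is generic chaining with Bernstein's inequality \cite[Chapter 2]{T14}.
\item Let $\Delta=\max_A|\sum_{i\leq n}(\one_A(\xi_i)-\PP[\xi_1\in A])|$, where $A$ ranges over a finite class of sets of probability at most $q$, and let $v=nq+2\E\Delta$. Then $\Var\Delta\leq v$ and $\PP[\Delta>\E\Delta+\sqrt{2vz}+z/3]\leq e^{-z}$ for $z\geq0$. See \cite[Chapters 11 and 12]{BLM13}.
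\end{enumerate}
We also recall that a sum $Q$ of independent $[0,1]$-valued variables satisfies
\begin{equation}\label{eq:chernoff}
\PP[Q>2\E Q+z]\leq e^{-z},\qquad \PP[Q<\E Q/2]\leq e^{-\E Q/8}.
\end{equation}

\subsection{The rescaled sample}

With the notation \eqref{eq:norm}, let $X=\beta(Z-b)$ and $X_i=\beta(Z_i-b)$. The canonical metric of $X$ is $\rho$, and we put $\bar\rho=\rho\wedge1$. We denote by $X^{(j)}(t)$ the $j$-th largest of the $X_i(t)$, so that $X^{(r)}=\beta(M_n^r-b)$. The exceedance counts are
\[
N(t,y)=\#\{i\leq n;\ X_i(t)\geq y\},
\]
and $X^{(r)}(t)\geq y$ if and only if $N(t,y)\geq r$. Note that $r-1/2\leq np\leq r$.

The normal density $\varphi$ satisfies $(1+z)/2\leq\varphi(z)/\bar\Phi(z)\leq1+z$ for $z\geq0$. Hence $X(t)$ has density
\begin{equation}\label{eq:dens}
f(y)=ap\exp\Big(-\frac{by}\beta-\frac{y^2}{2\beta^2}\Big),\qquad a=\frac{\varphi(b)}{\beta p}\in[1/2,1],
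\end{equation}
and, with $\bar F(y)=\PP[X(t)\geq y]$,
\begin{equation}\label{eq:tails}
\begin{gathered}
f(y)\leq pe^{|y|}\ \text{ and }\ \bar F(y)\leq pe^{|y|}\quad (y\in\R),\\
f(y)\geq cp\quad(|y|\leq1),\qquad \bar F(y)\leq pe^{-y/2}\quad(y\geq0).
\end{gathered}
\end{equation}

For fixed $s\in T$, put $\kappa_t=\E[Z(s)Z(t)]=1-\rho(s,t)^2/(2\beta^2)$. Regression on $Z(s)$ gives
\begin{equation}\label{eq:reg}
X(t)=\kappa_tX(s)-\beta b(1-\kappa_t)+Y(t),\qquad Y(t)=\beta(Z(t)-\kappa_tZ(s)).
\end{equation}
The process $Y$ is independent of $X(s)$, vanishes at $s$, and its canonical metric is at most $\rho$. Since $\rho\leq2(\rho\wedge\eps)$ on the $\rho$-ball $B(s,\eps)$, (F1) yields
\begin{equation}\label{eq:width}
\sup_{B(s,\eps)}\Var Y\leq\eps^2,\qquad \E\sup_{B(s,\eps)}Y\leq C\gamma(T,\rho\wedge\eps).
\end{equation}

\begin{lemma}\label{lem:pair}
For $|y|\leq1$ and $s,t\in T$, $\ \PP[\one_{\{X(s)\geq y\}}\neq\one_{\{X(t)\geq y\}}]\asymp p\,\bar\rho(s,t)$.
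\end{lemma}

\begin{pf}{Lemma \ref{lem:pair}}
Let $z=b+y/\beta$. The derivative of $\PP[Z(s)\geq z,Z(t)\geq z]$ with respect to the correlation is the bivariate density at $(z,z)$. Writing $d(s,t)=2\sin(\theta/2)$ with $\theta\in[0,\pi]$ and integrating, we find that the probability in the Lemma equals
\begin{equation}\label{eq:pair}
\sqrt{2/\pi}\ \varphi(z)\int_0^\theta\exp\Big(-\frac{z^2}2\tan^2\frac u2\Big)du .
\end{equation}
The integral is of order $\theta\wedge(1+|z|)^{-1}\asymp\bar\rho(s,t)/\beta$, and $\varphi(z)=\beta f(y)\asymp\beta p$.
\end{pf}

\subsection{Two comparison inequalities}

The first Lemma is a variant of the Chevet--Gordon inequality \cite{G85}.

\begin{lemma}\label{lem:chevet}
Let $Y_1,\ldots,Y_k$ be independent copies of a centered Gaussian process on a finite set $B$, with variances at most $\sigma^2$ and expected maximum at most $w$. Let $h_1,\ldots,h_k\geq0$ be independent random variables, independent of the $Y_i$. Put
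\[
R^2=\max_{t\in B}\sum_i(|Y_i(t)|-h_i)_+^2,\qquad q=\sum_i\E\,e^{-h_i^2/(2\sigma^2)}.
\]
Then $\PP[R^2>C(w^2+\sigma^2(q+z))]\leq2e^{-z}$ for all $z\geq0$.
\end{lemma}

\begin{pf}{Lemma \ref{lem:chevet}}
Condition on the $h_i$ and let $Q=\sum_ie^{-h_i^2/(2\sigma^2)}$. Then $R$ is the positive part of
\[
R'=\max_{t\in B,\ |v|=1}\sum_i\big(v_iY_i(t)-h_i|v_i|\big),
\]
where $|v|$ is the Euclidean norm. The increment of this process between $(t,v)$ and $(t',v')$ has variance $\E(Y_1(t)-Y_1(t'))^2+\E[Y_1(t)Y_1(t')]\,|v-v'|^2$. This is at most the corresponding variance for $Y_1(t)+\sum_i(\sigma v_ig_i-h_i|v_i|)$, where the $g_i$ are independent standard normal variables. The two processes have the same mean, so the Sudakov--Fernique inequality \cite[Theorem 2.2.3]{AT07} gives
\[
\E R'\leq w+\Big(\sum_i\E(\sigma|g_i|-h_i)_+^2\Big)^{1/2}\leq w+\sigma\sqrt Q .
\]
By Gaussian concentration, $R'\leq w+\sigma\sqrt Q+\sigma\sqrt{2z}$ with conditional probability at least $1-e^{-z}$. Finally $\PP[Q>2q+z]\leq e^{-z}$ by \eqref{eq:chernoff}.
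\end{pf}

The second Lemma is Slepian's inequality for order statistics; compare \cite{G85,DHJL17}.

\begin{lemma}\label{lem:slepian}
Let $X'$ be a Gaussian process on a finite set $T'\subseteq T$ with the same one-dimensional marginals as $X$ and with canonical metric at most $\rho$. Let $X'^{(j)}$ be the order statistics of $n$ independent copies of $X'$. Then for all $j\leq n$ and $y\in\R$,
\[
\PP[\max_{T'}X^{(j)}\leq y]\leq\PP[\max_{T'}X'^{(j)}\leq y],\qquad
\PP[\min_{T'}X^{(j)}>y]\leq\PP[\min_{T'}X'^{(j)}>y].
\]
\end{lemma}

\begin{pf}{Lemma \ref{lem:slepian}}
Replace the copies of $X$ by copies of $X'$ one at a time. Given all copies but the $i$-th, the first event is either empty or requires the $i$-th copy to be at most $y$ on some subset of $T'$. By Slepian's inequality, the replacement does not decrease its probability. The second event is treated in the same way.
\end{pf}

\section{Uniform fluctuations of the order statistics}

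By \eqref{eq:rhox}, $K^{-1/2}\rho_x\leq\rho_{Kx}\leq K^{1/2}\rho_x$ for $K\geq1$. Hence $(1+\gamma(T,\rho_x))/x$ decreases continuously and strictly from $+\infty$ to $0$. So Equation \eqref{eq:fixed} has a unique solution $x_r\geq r^{-1/2}$, we have $1+\gamma(T,\rho_x)\leq x\sqrt r$ exactly when $x\geq x_r$, and
\begin{equation}\label{eq:scaling}
1+\gamma(T,\rho_x)\leq Kx\sqrt r\quad\Longrightarrow\quad x_r\leq K^2x\qquad(K\geq1).
\end{equation}

\begin{theo}\label{theo:main}
Let $Z$ be a sample continuous centered Gaussian process with unit variance on a compact metric space $T$, and let $1\leq r\leq(n+1)/2$. With the notation \eqref{eq:norm}--\eqref{eq:fixed},
\[
\E\|M_n^r-b\|\asymp x_r/\beta .
\]
More precisely,
\begin{align}
\PP\big[\beta\|M_n^r-b\|>Cx\big]&\leq Ce^{-r\min(x,x^2)}\quad\text{for all }x\geq x_r,\label{eq:up}\\
\PP\big[\beta\|M_n^r-b\|>cx_r\big]&\geq1/10.\label{eq:low}
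\end{align}
\end{theo}

The estimate of the expectation follows from \eqref{eq:up}, \eqref{eq:low} and $x_r\geq r^{-1/2}$. Both $x_r$ and $\PP[\|X^{(r)}\|>y]$ are the suprema of their values on finite subsets of $T$. We therefore assume in the rest of this section that $T$ is finite.

\subsection{Upper bound}

We need two Lemmas, for small and for large deviations. The first one is stated in a local form that will be used again in Section 4.

\begin{lemma}\label{lem:counts}
Let $|y|\leq1$, $0<\sqrt x\leq\delta\leq1$ and $G=\gamma(T,\rho_x\wedge\delta)$. Then
\[
\E\max_{\bar\rho(s,t)\leq\delta^2}|N(s,y)-N(t,y)|\leq C\big(1+rx+G^2/x\big).
\]
\end{lemma}

\begin{pf}{Lemma \ref{lem:counts}}
Let $S$ be a maximal $x$-separated set for $\rho$ and $\pi:T\to S$ a nearest point map. Since $\rho\wedge x=\sqrt x\,(\rho_x\wedge\sqrt x)$, we have $\gamma(T,\rho\wedge x)\leq\sqrt x\,G$, and $\log|S|\leq CG^2/x$ by \eqref{eq:sud}.
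\begin{itemize}
\item We first bound the oscillation on a ball $B=B(s,x)$, $s\in S$. By \eqref{eq:reg},
\[
X_i(t)-y=\kappa_t(X_i(s)-y)-(1-\kappa_t)(\beta b+y)+Y_i(t).
\]
For $t\in B$ we have $\kappa_t\geq1/2$, and $(1-\kappa_t)|\beta b+y|\leq x/2$ because $|\beta b+y|\leq\beta^2$. Put $u_i=|X_i(s)-y|$ and $h_i=u_i/8$. Suppose that $u_i\geq2x$ and that exactly one of $X_i(s)$, $X_i(t)$ is at least $y$. Then $|Y_i(t)|\geq u_i/2-x/2\geq u_i/4$, whence $|Y_i(t)|-h_i\geq x/4$. With $R$ as in Lemma \ref{lem:chevet}, this shows that
\[
\max_{t\in B}|N(t,y)-N(s,y)|\leq\#\{i;\ u_i<2x\}+16R^2/x^2 .
\]
By \eqref{eq:tails}, the first term has mean at most $Crx$, and for $\sigma=x$,
\[
q\leq np\int_\R e^{1+|u|}e^{-u^2/(128x^2)}du\leq Crx .
\]
By \eqref{eq:width} we may take $w=C\sqrt x\,G$. Lemma \ref{lem:chevet} and \eqref{eq:chernoff} show that the oscillation exceeds $C(rx+G^2/x+z)$ with probability at most $3e^{-z}$. A union bound over $S$ gives
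\[
\E\max_{t\in T}|N(t,y)-N(\pi t,y)|\leq C(1+rx+G^2/x).
\]
\item If $\bar\rho(s,t)\leq\delta^2$, then $\bar\rho(\pi s,\pi t)\leq3\delta^2$. It remains to consider the class $\mathcal H$ of the centered functions $h_{s,t}=\one_{\{X(s)\geq y\}}-\one_{\{X(t)\geq y\}}$ with $s,t\in S$ and $\bar\rho(s,t)\leq3\delta^2$. On $S$ we have $\rho_x=\sqrt{\bar\rho}$. By Lemma \ref{lem:pair}, $\|h_{s,t}\|_{L^2}\leq C\sqrt p\,\delta$ and
\[
\|h_{s,t}-h_{s',t'}\|_{L^2}\leq C\sqrt p\,\big(\rho_x(s,s')\wedge\delta+\rho_x(t,t')\wedge\delta\big).
\]
Thus $\gamma(\mathcal H,L^2)\leq C\sqrt p\,G$. By (F4), the contribution of $\mathcal H$ is at most $C(\sqrt r\,G+\log|S|)\leq C(rx+G^2/x)$.
\end{itemize}
\end{pf}

\begin{lemma}\label{lem:large}
If $x\geq\max(1,x_r)$, then $\PP[\|X^{(r)}\|>Cx]\leq Ce^{-rx}$.
\end{lemma}

\begin{pf}{Lemma \ref{lem:large}}
We have $\gamma(T,\rho\wedge\sqrt x)\leq x\sqrt r$. Let $S$ be a maximal $\sqrt x$-separated set and $z=rx+\log|S|$, so that $z\leq Crx$ by \eqref{eq:sud}. Fix $s\in S$ and $B=B(s,\sqrt x)$. It suffices to prove that $\max_B|X^{(r)}|\leq Cx$ with probability at least $1-Ce^{-z}$. We use \eqref{eq:reg}. By \eqref{eq:width}, Lemma \ref{lem:chevet} applies with $\sigma^2=x$ and $w=Cx\sqrt r$. Whenever $q\leq Cr$, it gives
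\begin{equation}\label{eq:R}
\PP[R>Cx\sqrt r]\leq2e^{-z}.
\end{equation}
\begin{itemize}
\item Upward deviations. Put $X_i^*=\beta(|Z_i(s)|-b)$ and $h_i=(4x-X_i^*)_+$. Then $\PP[X_i^*>y]\leq2\bar F(y)$. Since $e^{-h^2/(2x)}\leq e^{2x-2h}$, \eqref{eq:tails} gives
\[
q\leq ne^{2x}\int_{-\infty}^{4x}4e^{2(y-4x)}\bar F(y)\,dy\leq Cr .
\]
For $t\in B$ we have
\[
X_i(t)\leq X_i^*+|Y_i(t)|\leq\max(X_i^*,4x)+(|Y_i(t)|-h_i)_+ .
\]
Let $k=\lceil r/2\rceil$ and let $\xi$ be the $k$-th largest of the $X_i^*$. As $2k-1\leq r$, we obtain $X^{(r)}(t)\leq\max(\xi,4x)+R/\sqrt k$. Finally, for $y\geq0$,
\[
\PP[\xi>y]\leq\binom nk(2pe^{-y/2})^k\leq(4e^{1-y/2})^k,
\]
which is at most $e^{-z}$ for $y=Cx$. We conclude with \eqref{eq:R}.
\item Downward deviations. Now let $k=r+\lfloor r/2\rfloor$, so that $k-1<3n/4$. Let $I$ be the set of indices of the $k$ smallest values of $|X_i(s)|$, and $\xi$ the largest of these values. Conditionally on the $X_i(s)$, apply Lemma \ref{lem:chevet} to $(Y_i)_{i\in I}$ with $h_i=0$ and $q=k$. For $i\in I$ and $t\in B$ we have $X_i(t)\geq-\xi-x/2-|Y_i(t)|$. At least $r$ of these indices satisfy $|Y_i(t)|\leq R/\sqrt{k-r+1}$. Therefore
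\[
X^{(r)}(t)\geq-\xi-x/2-R\sqrt{2/r},
\]
and by \eqref{eq:R} it remains to bound $\xi$.

We claim that $H(y)=-\log\PP[|X(s)|>y]\geq py/4$ for $y\geq0$. For $y\leq2\beta b$, this holds because $f\geq p/2$ on $[-2\beta b,0]$. For $y\geq2\beta b$, we use $p\beta\leq1$ and
\[
\PP[|X(s)|>y]\leq\PP[|Z(s)|>y/(2\beta)]\leq e^{-y/(4\beta)} .
\]
The variable $H(\xi)$ is the $k$-th smallest of $n$ standard exponential variables. So it has the law of $\sum_{j=0}^{k-1}e_j/(n-j)\leq(4/n)\sum_{j=0}^{k-1}e_j$, with $e_j$ i.i.d. standard exponential. Hence $\PP[\xi>y]\leq2^ke^{-npy/32}$, which is at most $e^{-z}$ for $y=Cx$.
\end{itemize}
\end{pf}

\begin{pf}{Equation \eqref{eq:up}}
Let $K\geq1$ be a large universal constant and suppose first that $x_r\leq x\leq1/K$. Then $\gamma(T,\rho_x)\leq x\sqrt r$ and $1\leq\sqrt r\leq rx$. For $|y|\leq1$, put $\Delta(y)=\max_t|N(t,y)-n\bar F(y)|$. Lemma \ref{lem:counts} with $\delta=1$ and the bound $\Var N(t,y)\leq Cr$ give $\E\Delta(y)\leq Crx$. By (F5) with $z=rx^2$,
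\[
\PP[\Delta(y)>C_1rx]\leq e^{-rx^2},
\]
where $C_1$ does not depend on $K$. By \eqref{eq:tails} and $|np-r|\leq rx$, we can choose $K$ so that
\[
n\bar F(Kx)<r-C_1rx\quad\text{and}\quad n\bar F(-Kx)\geq r+C_1rx .
\]
With probability at least $1-2e^{-rx^2}$, we then have $N(t,Kx)<r\leq N(t,-Kx)$ for all $t$, and thus $\|X^{(r)}\|\leq Kx$. If $x\geq x_r$ and $x>1/K$, we apply Lemma \ref{lem:large} to $\max(x,1)\leq Kx$.
\end{pf}

\subsection{Lower bound}

The main step is the following steering Lemma. Define
\[
\psi(v)=2+v^2\quad\text{if }v>0,\qquad\psi(v)=e^{-v^2/2}\quad\text{if }v\leq0 .
\]
One may think of $\psi(v)$ as the cost of forcing one path to have an increment at least $v$.

\begin{lemma}\label{lem:steer}
There is a universal constant $C_0$ with the following property. Let $\eps>0$ and $\Psi\geq1$ satisfy $\gamma(T,\rho\wedge\eps)\geq C_0\eps\sqrt\Psi$. Then there is a process
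\[
X'(t)=\kappa\xi-\eta+V(t),\qquad t\in T'\subseteq T,
\]
which satisfies the assumptions of Lemma \ref{lem:slepian}, and in which $\kappa\in[1/2,1]$ and $\eta\in[0,\eps^2/8]$ are constants, $\xi$ has density $f$, and $V$ is centered Gaussian and independent of $\xi$. Moreover, independent copies $V_i$ of $V$ satisfy
\[
\PP\big[\exists t\in T',\ \forall i\in I,\ V_i(t)\geq\eps v_i\big]\geq0.9
\]
for every finite family of reals $(v_i)_{i\in I}$ with $\sum_{i\in I}\psi(v_i)\leq\Psi$.
\end{lemma}

\begin{pf}{Lemma \ref{lem:steer}}
\begin{itemize}
\item Pruning. Take the tree given by (F2) for $\varrho=(\rho\wedge\eps)/\eps$. Its scales are at most $1$. Put $L(\omega)=\log k(\omega)$ and choose $C_0$ so that $\sum\delta(\omega)\sqrt{L(\omega)}\geq13\sqrt\Psi$ along every path. At each vertex with $L(\omega)<4\Psi/\delta(\omega)$, keep one child and let it take the place of the vertex. Along any path, the removed vertices contribute at most $2\sqrt\Psi\sum\sqrt{\delta(\omega)}\leq4\sqrt\Psi$. The new tree has the first two properties in (F2), and
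\begin{equation}\label{eq:pruned}
L(\omega)\geq4\Psi/\delta(\omega),\qquad\sum\delta(\omega)\sqrt{L(\omega)}\geq9\sqrt\Psi
\end{equation}
at every internal vertex and along every path, respectively. Let $T'$ be its set of leaves.

\item Construction. Set $\delta=0$ on the leaves. Attach independent standard normal variables $g(\omega')$ to the vertices and define
\[
V(t)=\eps\sum_{(\omega,\omega')}\sigma(\omega,\omega')g(\omega'),\qquad\sigma(\omega,\omega')^2=\frac{\delta(\omega)^2-\delta(\omega')^2}8,
\]
where the sum is over the edges from the root to $t$. Note that $\delta(\omega)/3\leq\sigma(\omega,\omega')\leq\delta(\omega)/2$. If $\omega$ is the last common ancestor of $s\neq t$, then $\|V(s)-V(t)\|_{L^2}=\eps\delta(\omega)/2\leq\rho(s,t)$. The variance of $V(t)$ is the constant $\tau^2=\eps^2\delta(\mathrm{root})^2/8$. It is at most $\eps^2/8$, and at most $\beta^2/2$ because $\rho\leq2\beta$. Put $\kappa=(1-\tau^2/\beta^2)^{1/2}$ and $\eta=\beta b(1-\kappa)\leq\tau^2$. Then $X'(t)$ has mean $-\beta b$ and variance $\beta^2$, as required.

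\item Steering. Let $g_i$ be the variables defining $V_i$, and put $\lambda(\omega)=\frac13\sqrt{L(\omega)/\Psi}$. Call a child $\omega'$ of $\omega$ good if, for all $i\in I$,
\[
g_i(\omega')\geq\lambda(\omega)v_i\ \text{ when }v_i>0,\qquad g_i(\omega')\geq v_i\ \text{ when }v_i\leq0 .
\]
Suppose that a leaf $t$ is reached through good children. If $v_i>0$, then $V_i(t)\geq\eps v_i\sum\delta(\omega)\lambda(\omega)/3\geq\eps v_i$ by \eqref{eq:pruned}. If $v_i\leq0$, then $V_i(t)\geq\eps v_i$ because $\sum\delta(\omega)/2\leq1$.

We have $-\log\bar\Phi(v)\leq\psi(v)$ for all real $v$. So the children of $\omega$ are good independently, each with probability at least
\[
\exp\big(-\Psi-\lambda(\omega)^2\Psi\big)\geq e^{-L(\omega)/2}.
\]
There are $e^{L(\omega)}$ of them, so none is good with probability at most $\exp(-e^{L(\omega)/2})$. Start at the root and move to the first good child as long as there is one. Each step examines new variables, and $L(\omega)\geq4^{j+1}$ at depth $j$ by \eqref{eq:pruned}. The probability of stopping before a leaf is at most $\sum_{j\geq0}\exp(-e^{2\cdot4^j})<0.1$.
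\end{itemize}
\end{pf}

\begin{pf}{Equation \eqref{eq:low}}
Let $m>0$ satisfy
\begin{equation}\label{eq:m}
\PP[\|X^{(r)}\|\leq m]\geq0.9 .
\end{equation}
We have to prove that $x_r\leq Cm$. By Lemma \ref{lem:slepian}, every process $X'$ produced by Lemma \ref{lem:steer} satisfies
\begin{equation}\label{eq:contra}
\PP[\max_{T'}X'^{(r)}>m]\leq0.1 .
\end{equation}
We write its copies as $X_i'=\kappa\xi_i-\eta+V_i$.

\smallskip\noindent$\bullet$ Step 1: $m\geq c/\sqrt r$.\\
The density of $X^{(r)}(t)$ at $y$ is $nf(y)\,\PP[\mathrm{Bin}(n-1,\bar F(y))=r-1]$. As $r-1\leq(n-1)/2$, Stirling's formula bounds the binomial probability by $C/\sqrt r$. The density is thus at most $C\sqrt r$ on $[-1,1]$, and the claim follows from \eqref{eq:m}.

\smallskip\noindent$\bullet$ Step 2: there is a universal $K_0\geq2$ such that, for $K_0m\leq\eps\leq1$,
\begin{equation}\label{eq:fine}
r\eps\geq1\qquad\text{and}\qquad\gamma(T,\rho\wedge\eps)\leq C\eps^{3/2}\sqrt r .
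\end{equation}
Let $I=\{i;\ \xi_i\geq-\eps\}$. By \eqref{eq:tails}, $|I|$ has mean at least $r-1/2+cr\eps$ and variance at most $Cr$. By Step 1, $r\eps\geq cK_0\sqrt r$. So for $K_0$ large we have $r\eps\geq1$ and $\PP[|I|\geq r]\geq0.9$. For $i\in I$, put $v_i=2-\xi_i/(2\eps)$. Then
\[
\E\sum_{i\in I}\psi(v_i)\leq np\eps\int_{-1}^\infty e^{|u|}\psi(2-u/2)\,du\leq Cr\eps .
\]
Hence $\sum_I\psi(v_i)\leq\Psi$ with probability at least $0.9$, where $\Psi=C'r\eps$ and $C'\geq1$ is universal. Suppose that $\gamma(T,\rho\wedge\eps)\geq C_0\eps\sqrt\Psi$, and apply Lemma \ref{lem:steer} conditionally on the $\xi_i$. With probability at least $0.7$, we have $|I|\geq r$ and there is a point $t$ with
\[
X_i'(t)\geq(\kappa-1/2)\xi_i-\eps^2/8+2\eps\geq\eps>m\quad\text{for all }i\in I .
\]
This contradicts \eqref{eq:contra} and proves \eqref{eq:fine}.

\smallskip\noindent$\bullet$ Step 3: conclusion for small $m$.\\
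Let $\eps=K_0m$ and $x=K_1\eps$, where $K_1\geq1$ is a universal constant chosen below, and suppose that $x\leq1$. Let $S$ be a maximal $x$-separated set. By \eqref{eq:sud} and \eqref{eq:fine}, $\log|S|\leq Cr\eps$. As in \cite{GZ84,BM23}, we pass to the exceedance patterns $\chi(s)=(\one_{\{X_i(s)\geq0\}})_{i\leq n}$. For $s\neq t$ in $S$, Lemma \ref{lem:pair} shows that $|\chi(s)-\chi(t)|^2$ is binomial with mean at least $cr\bar\rho(s,t)\geq cK_1r\eps$. By \eqref{eq:chernoff}, we can fix $K_1$ so that, with probability at least $1/2$, all these variables are at least half their means. On this event, $\gamma(\chi(S),\ell^2)\geq c\sqrt r\,\gamma(S,\sqrt{\bar\rho})$.

Put $\Delta=\max_{s\in S}|N(s,0)-np|$. By symmetrization,
\[
\E\max_{s\in S}\sum_i\epsilon_i\chi_i(s)=\E\max_{s\in S}\sum_i\epsilon_i(\chi_i(s)-p)\leq2\E\Delta .
\]
Applying (F3) conditionally on the sample, we get
\begin{equation}\label{eq:coarse}
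\sqrt r\,\gamma(S,\sqrt{\bar\rho})\leq C(\E\Delta+rx).
\end{equation}
On the event in \eqref{eq:m}, $|N(s,0)-r|\leq\#\{i;\ |X_i(s)|\leq m\}$ for every $s$. The right-hand side is binomial with mean at most $Crm$. By \eqref{eq:chernoff} and a union bound over $S$, $\PP[\Delta\leq Crx]\geq0.8$. Chebyshev's inequality and (F5) then give $\E\Delta\leq Crx+2\sqrt{r+2\E\Delta}$. With Step 1, this yields $\E\Delta\leq Crx$, and \eqref{eq:coarse} becomes $\gamma(S,\sqrt{\bar\rho})\leq Cx\sqrt r$.

Let $\pi:T\to S$ be a nearest point map. Considering separately the cases $\rho(s,t)\leq x$ and $\rho(s,t)>x$, we see that
\[
\rho_x(s,t)\leq\sqrt{\bar\rho(\pi s,\pi t)}+2\,(\rho(s,t)\wedge x)/\sqrt x .
\]
By the bound on $S$, by \eqref{eq:fine} with $x$ in place of $\eps$, and by Step 1, we obtain $1+\gamma(T,\rho_x)\leq Cx\sqrt r$. Now \eqref{eq:scaling} gives $x_r\leq Cm$.

\smallskip\noindent$\bullet$ Step 4: conclusion for $m>1/(K_0K_1)$.\\
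Increasing $m$ by a universal factor, we may assume $m\geq1$. Let $I$ be the set of indices of the $r$ largest $\xi_i$. By \eqref{eq:m} applied at a single point, $\xi_i\geq-m$ for all $i\in I$ with probability at least $0.9$. Take $\eps=\sqrt m$, $v_i=4\sqrt m$ and $\Psi=18rm$. If Lemma \ref{lem:steer} applied, then with probability at least $0.8$ there would be a point $t$ with $X_i'(t)\geq-m-m/8+4m>m$ for all $i\in I$. This contradicts \eqref{eq:contra}. Hence $\gamma(T,\rho_m)\leq C_0\sqrt{18}\,m\sqrt r$, and \eqref{eq:scaling} gives $x_r\leq Cm$.
\end{pf}

\section{Central limit theorem and rates}

We now allow the process $Z$ and the rank $r$ to depend on $n$, and add the index $n$ to the quantities in \eqref{eq:norm} and \eqref{eq:dens}.

\begin{theo}\label{theo:clt}
For each $n$, consider a sample continuous centered Gaussian process with unit variance on the compact metric space $T$ and a rank $r_n\leq(n+1)/2$. Suppose that:
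\begin{enumerate}[i)]
\item $r_n\to\infty$ and $r_n/n\to\alpha\in[0,1/2]$;
\item $\rho_n$ converges pointwise to a continuous pseudo-metric $\rho$, and $\rho_n\leq K\rho$ for some $K\geq1$ and all $n$.
\end{enumerate}
Then $\sqrt{r_n}\,\beta_n(M_n^{r_n}-b_n)$ converges weakly in $\CC(T)$ if and only if
\begin{equation}\label{eq:crit}
\lim_{\delta\to0}\gamma(T,\sqrt\rho\wedge\delta)=0 .
\end{equation}
The limit is $\G/a$, where $a=\lim a_n$ and $\G$ is centered Gaussian with covariance
\begin{equation}\label{eq:cov}
\lim_{n\to\infty}p_n^{-1}\PP[Z(s)\geq b_n,Z(t)\geq b_n]-\alpha .
\end{equation}
If $\alpha=0$, then $a=1$ and the covariance is $2\bar\Phi(\rho(s,t)/2)$.
\end{theo}

If $Z$ does not depend on $n$ and $\alpha>0$, assumption ii) is automatic and $\rho$ is a multiple of $d$. The Theorem then characterizes the continuous centered Gaussian processes with unit variance whose sample quantiles satisfy the central limit theorem. The case $\alpha=0$ concerns intermediate ranks in the H\"usler--Reiss regime.

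\begin{pf}{Theorem \ref{theo:clt}}
Write $r=r_n$. The limits $a$ and \eqref{eq:cov} exist by \eqref{eq:dens} and \eqref{eq:pair}. When $\alpha=0$, the expression \eqref{eq:pair} at $z=b_n$, divided by $p_n$, tends to $\sqrt{2/\pi}\int_0^{\rho(s,t)}e^{-u^2/8}du$, which gives the stated covariance. By Lemma \ref{lem:pair}, the canonical metric of $\G$ is of order $\sqrt{\rho\wedge1}$. For $z\in\R$, put
\[
\G_n(t,z)=\frac{N(t,z/\sqrt r)-r}{\sqrt r}.
\]
By Lindeberg's theorem, the finite dimensional distributions of $\G_n(\cdot,0)$ converge to those of $\G$. By \eqref{eq:dens}, $\G_n(t,z)-\G_n(t,0)$ has mean tending to $-az$ and variance tending to $0$. So every finite set $A\subseteq T$ has the following property:
\begin{equation}\label{eq:A}
\begin{gathered}
\sup_{t\in A}|\G_n(t,0)|\ \text{ is bounded in probability, and for each }z,\\
\sup_{t\in A}|\G_n(t,z)-\G_n(t,0)+az|\to0\ \text{ in probability.}
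\end{gathered}
\end{equation}
Following Ghosh \cite{G71}, we note that \eqref{eq:A}, for any countable $A$, implies
\begin{equation}\label{eq:bahadur}
\sup_{t\in A}\big|\sqrt r\,X^{(r)}(t)-\G_n(t,0)/a\big|\to0\quad\text{in probability.}
\end{equation}
Indeed, fix $L,\eta>0$. Suppose that the first supremum in \eqref{eq:A} is at most $aL$, and that the second is less than $a\eta$ for all $z\in\eta\mathbb Z\cap[-L-2\eta,L+2\eta]$. Given $t\in A$, choose grid points $z_-<\G_n(t,0)/a<z_+$ whose distances to $\G_n(t,0)/a$ lie in $[\eta,2\eta]$. Then $\G_n(t,z_-)>0>\G_n(t,z_+)$, so $z_-\leq\sqrt r\,X^{(r)}(t)<z_+$. This proves \eqref{eq:bahadur}.

In particular, the finite dimensional distributions of $\sqrt r\,X^{(r)}$ converge to those of $\G/a$. If there is convergence in $\CC(T)$, then $\G$ has a continuous version and (F1) gives \eqref{eq:crit}.

Conversely, assume \eqref{eq:crit} and let $A$ be a countable dense subset of $T$. Lemma \ref{lem:counts} holds on $A$ by monotone convergence. We apply it with $y=z/\sqrt r$ and $x=\eta/\sqrt r$. Since $(\rho_n)_x\wedge\delta\leq\sqrt K(\sqrt\rho\wedge\delta)$, we get for $\delta\leq1$
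\[
\limsup_{n\to\infty}\ \E\sup_{\substack{s,t\in A\\ \rho(s,t)\leq\delta^2/K}}|\G_n(s,z)-\G_n(t,z)|\leq C\eta+\frac{CK}\eta\,\gamma(T,\sqrt\rho\wedge\delta)^2 .
\]
Letting $\delta\to0$ and then $\eta\to0$ shows that $\G_n(\cdot,z)$ is asymptotically $\rho$-equicontinuous in probability on $A$, for each $z$. As $(T,\rho)$ is totally bounded, \eqref{eq:A} extends from finite sets to $A$, and so does \eqref{eq:bahadur}. The continuous processes $\sqrt r\,X^{(r)}$ are therefore asymptotically equicontinuous for $\rho$, hence for the metric of $T$. This proves tightness in $\CC(T)$.
\end{pf}

Theorem \ref{theo:main} also describes what happens when the central limit theorem fails. We state this for the median. Recall that the sample mean always has a uniform error of order $n^{-1/2}$. Let $\mathcal N(\eps)$ be the covering numbers of $(T,d)$.

\begin{prop}\label{prop:median}
Let $Z$ be a fixed process as in Theorem \ref{theo:main}. For odd $n$, let $e_n=\E\|M_n^{(n+1)/2}\|$. Then:
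\begin{enumerate}[i)]
\item $e_n=O(n^{-1/2})$ if and only if $\gamma(T,\sqrt d)<\infty$;
\item $e_n=o(n^{-1/3})$;
\item if $\log\mathcal N(\eps)$ is of exact order $\eps^{-\theta}$ as $\eps\to0$, with $1<\theta<2$, then $e_n$ is of exact order $n^{-1/(1+\theta)}$.
\end{enumerate}
\end{prop}

The assumption of iii) holds for $T=\{-1,1\}^{\mathbb N}$ and $Z(t)$ proportional to $\sum_{j\geq1}j^{-1/2-1/\theta}t_jg_j$, with $g_j$ i.i.d. standard normal. So the exponent $1/3$ in ii) cannot be improved.

\begin{pf}{Proposition \ref{prop:median}}
Here $b=0$ and $\rho=d$, so $e_n\asymp x_r$, and $x_r\to0$. On a finite set, $\rho_x=\sqrt d\wedge1$ for small $x$. Hence $x_r\sqrt r=1+\gamma(T,\rho_{x_r})$ tends to $1+\gamma(T,\sqrt d\wedge1)$, which proves i) since $d\leq2$. For $x\leq1$ we have $\sqrt x\,\rho_x\leq d\wedge\sqrt x$. So $x_r^{3/2}\sqrt r\to0$ by (F1), which is ii). In case iii), Dudley's entropy bound gives
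\[
\gamma(T,\rho_x)\leq\frac C{\sqrt x}\int_0^x\sqrt{\log\mathcal N(\eps)}\,d\eps+C\int_x^1\sqrt{\frac{\log\mathcal N(\eps)}\eps}\,d\eps=O(x^{(1-\theta)/2}).
\]
Equation \eqref{eq:sud}, applied to a maximal $x$-separated set for $d$, gives a lower bound of the same order. It remains to solve \eqref{eq:fixed}.
\end{pf}

\section{Brown--Resnick case}

Let $W$ be a sample continuous centered Gaussian process on the compact metric space $T$, with variogram $\Gamma(s,t)=\Var(W(s)-W(t))$. Let $(\zeta_i)$ be a Poisson point process on $(0,\infty)$ with intensity $\zeta^{-2}d\zeta$ and, independently, let $W_i$ be i.i.d. copies of $W$. We denote by $M^r(t)$ the $r$-th largest of the values
\[
\phi_i(t)=\zeta_i\exp\big(W_i(t)-\tfrac12\Var W(t)\big),\qquad i\geq1 .
\]
The processes $M^r$ are continuous and $M^1$ is the Brown--Resnick process. At time $u>0$, the $r$-th order statistic associated with the superextremal process in \cite[Sections 5 and 6]{DE11} has the law of $uM^r$.

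\begin{theo}\label{theo:BR}
Let $\rho=\sqrt\Gamma$ and $x_r=x_r(T,\rho)$.
\begin{enumerate}[i)]
\item For all $r\geq1$, $\ \E\|\log(rM^r)\|\asymp x_r$, and the bounds \eqref{eq:up} and \eqref{eq:low} hold with $\|\log(rM^r)\|$ in place of $\beta\|M_n^r-b\|$.
\item As $r\to\infty$, $\sqrt r\log(rM^r)$ converges weakly in $\CC(T)$ if and only if $\gamma(T,\Gamma^{1/4}\wedge\delta)\to0$ as $\delta\to0$. The limit is centered Gaussian with covariance $2\bar\Phi(\sqrt\Gamma/2)$.
\item For all $r\geq1$, $\ \E\|1/M^r\|\asymp r+\gamma(T,\sqrt\Gamma\wedge1)^2$.
\end{enumerate}
\end{theo}

The law of $\sup_TM^1$ is determined by the extremal coefficient of $T$, which is a Wills functional. For $r=1$, part i) is therefore close to Mourtada's metric description of that functional \cite{M23}. Part iii) with $r=1$ determines, for Brown--Resnick processes, the order of the constant $\E\sup_T1/M^1$ that enters the mixing bounds of \cite[Theorem 2.2]{DE12}.

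\begin{pf}{Theorem \ref{theo:BR}}
Suppose first that $T$ is finite. Fix $r$, and for each large $n$ let $Z$ have correlation $\exp(-\Gamma/(2\beta_n^2))$, which is positive definite by Schoenberg's theorem. Then $(1-o(1))\rho\leq\rho_n\leq\rho$, and $x_r(T,\rho_n)\to x_r$ from below by \eqref{eq:scaling}. Let $u_n=\bar\Phi^{-1}(1/n)$. By the H\"usler--Reiss theorem in the form of \cite[Theorems 5.1 and 6.1]{DE11}, the processes $u_n(M_n^j-u_n)$, $j\geq1$, converge jointly in law to the $\log M^j$. Since $\beta_n/u_n\to1$ and $u_n(u_n-b_n)\to\log r$,
\begin{equation}\label{eq:HR}
(X^{(j)})_{j\leq J}\Rightarrow\big(\log(rM^j)\big)_{j\leq J}\quad\text{for every }J .
\end{equation}

\noindent$\bullet$ Proof of i). For finite $T$, the bounds \eqref{eq:up} and \eqref{eq:low} pass to the limit in \eqref{eq:HR}. They extend to compact $T$ and imply the estimate of the expectation as in Section 3. In particular, $M^r$ is almost surely positive on $T$.

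\smallskip\noindent$\bullet$ Proof of ii). Put $N(t,y)=\#\{i;\ r\phi_i(t)\geq e^y\}$. By \eqref{eq:HR} and Fatou's lemma, these counts satisfy Lemma \ref{lem:counts} on every finite subset of $T$. The variable $N(t,y)$ is Poisson with mean $re^{-y}$. The process $N(\cdot,0)$ is in law a sum of $r$ i.i.d. processes with mean $1$ and covariance
\[
\E\min\big(e^{W(s)-\Var W(s)/2},\,e^{W(t)-\Var W(t)/2}\big)=2\bar\Phi(\rho(s,t)/2).
\]
The difference $|N(t,z/\sqrt r)-N(t,0)|$ is Poisson with mean equivalent to $|z|\sqrt r$. So the finite dimensional convergence and property \eqref{eq:A} for finite sets hold with $a=1$. The rest of the proof of Theorem \ref{theo:clt} applies unchanged.

\smallskip\noindent$\bullet$ Proof of iii). By monotone convergence we may assume that $T$ is finite. Put $g=\gamma(T,\rho\wedge1)$.

For the upper bound, let $k=\lceil C(r+g^2)\rceil$ with $C$ large. Then $k\geq r$ and $x_k\leq1$. Part i) at rank $k$ with $x=1$ gives $\PP[\|1/M^r\|>\lambda]\leq\PP[\|1/M^k\|>\lambda]\leq1/2$ for $\lambda=C'k$. Now $\|1/M^r\|\leq\lambda$ means that every point of $T$ lies in at least $r$ of the sets $\{\phi_i\geq1/\lambda\}$. The non-empty ones form a Poisson process with intensity proportional to $\lambda$. By superposition, $\PP[\|1/M^r\|>j\lambda]\leq2^{-j}$ for all integers $j\geq1$. Hence $\E\|1/M^r\|\leq2\lambda$.

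For the lower bound, $1/M^r(t)$ has a Gamma distribution with mean $r$, and $M^r\leq M^1$. So it suffices to show that $\E\|1/M^1\|\geq cg^2$ when $g$ is larger than a universal constant. Use the normalization \eqref{eq:norm} at a rank $k\geq1$. Let $\xi_1,\ldots,\xi_n$ be i.i.d. with density $f$ and put $v_i=\max(\xi_i,\xi_i/2)$. By \eqref{eq:tails}, $\E\psi(v_i)\leq Cp$. So $\sum_i\psi(v_i)\leq C_2k$ with probability at least $0.9$, for a universal $C_2\geq1$. Choose $k=\lfloor g^2/(4C_0^2C_2)\rfloor$. For large $n$, Lemma \ref{lem:steer} applies to $\rho_n$ with $\eps=1$ and $\Psi=C_2k$. Since $-V$ has the law of $V$, with probability at least $0.8$ there is a point $t$ with $X_i'(t)\leq\kappa\xi_i-v_i\leq0$ for all $i\leq n$. Lemma \ref{lem:slepian} gives $\PP[\min_TX^{(1)}\leq0]\geq0.8$. By \eqref{eq:HR}, $\PP[\|1/M^1\|\geq k]\geq0.8$, which completes the proof.
\end{pf}

\begin{thebibliography}{99}

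\bibitem{AT07} R.~J. Adler and J.~E. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.

\bibitem{BM23} D. Bartl and S. Mendelson. Empirical approximation of the gaussian distribution in $\mathbb R^d$. arXiv:2309.02013.

\bibitem{BDOS20} S. Borst, D. Dadush, N. Olver and M. Sinha. Majorizing measures for the optimizer. arXiv:2012.13306.

\bibitem{BLM13} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{BR77} B.~M. Brown and S.~I. Resnick. Extreme values of independent stochastic processes. \emph{J. Appl. Probab.} 14, 1977.

\bibitem{DHJL17} K. D\k{e}bicki, E. Hashorva, L. Ji and C. Ling. Comparison inequalities for order statistics of Gaussian arrays. \emph{ALEA} 14, 2017.

\bibitem{DLP12} J. Ding, J.~R. Lee and Y. Peres. Cover times, blanket times, and majorizing measures. \emph{Ann. of Math.} 175, 2012.

\bibitem{DMS22} S. Dirksen, S. Mendelson and A. Stollenwerk. Sharp estimates on random hyperplane tessellations. \emph{SIAM J. Math. Data Sci.} 4, 2022.

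\bibitem{DE11} C. Dombry and F. Eyi-Minko. Extremes of independent stochastic processes: a point process approach. arXiv:1109.6209.

\bibitem{DE12} C. Dombry and F. Eyi-Minko. Strong mixing properties of max-infinitely divisible random fields. \emph{Stochastic Process. Appl.} 122, 2012. arXiv:1201.4645.

\bibitem{EL06} J.~H.~J. Einmahl and T. Lin. Asymptotic normality of extreme value estimators on $C[0,1]$. \emph{Ann. Statist.} 34, 2006.

\bibitem{G71} J.~K. Ghosh. A new proof of the Bahadur representation of quantiles and an application. \emph{Ann. Math. Statist.} 42, 1971.

\bibitem{GZ84} E. Gin\'e and J. Zinn. Some limit theorems for empirical processes. \emph{Ann. Probab.} 12, 1984.

\bibitem{G85} Y. Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.} 50, 1985.

\bibitem{HR89} J. H\"usler and R.-D. Reiss. Maxima of normal random vectors: between independence and complete dependence. \emph{Statist. Probab. Lett.} 7, 1989.

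\bibitem{K11} Z. Kabluchko. Extremes of independent Gaussian processes. \emph{Extremes} 14, 2011.

\bibitem{KSH09} Z. Kabluchko, M. Schlather and L. de Haan. Stationary max-stable fields associated to negative definite functions. \emph{Ann. Probab.} 37, 2009.

\bibitem{KKZ13} J. Kuelbs, T. Kurtz and J. Zinn. A CLT for empirical processes involving time-dependent data. \emph{Ann. Probab.} 41, 2013.

\bibitem{KZ13} J. Kuelbs and J. Zinn. Empirical quantile CLTs for time dependent data. In \emph{High Dimensional Probability VI}. Birkh\"auser, 2013.

\bibitem{LT91} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{M23} J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

\bibitem{S49} N.~V. Smirnov. Limit distributions for the terms of a variational series. \emph{Trudy Mat. Inst. Steklov} 25, 1949.

\bibitem{S07} J. Swanson. Weak convergence of the scaled median of independent Brownian motions. \emph{Probab. Theory Related Fields} 138, 2007.

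\bibitem{T87} M. Talagrand. Regularity of Gaussian processes. \emph{Acta Math.} 159, 1987.

\bibitem{T14} M. Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.

\end{thebibliography}

\end{document}
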